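# Conditions for Backward Stability of Preconditioned LSQR, With and Without Iterative Refinement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Epperly, Greenbaum, and Nakatsukasa proved that a numerically nonsingular linear system can be solved backward stably using a near-perfect right preconditioner, Lanczos on the normal equations, and iterative refinement. They left open whether LSQR can replace Lanczos, and why left-preconditioned LSQR appears to need no refinement. This paper answers both questions. Let $\mathsf u$ be the unit roundoff, and let $\kappa$ and $K$ be the condition numbers before and after preconditioning. Suppose products, preconditioner solves, and norms have backward error at most $\varepsilon\ge\mathsf u$. If $\varepsilon\kappa K^{5/2}\log(1/\mathsf u)$ is below an absolute constant, one run of left-preconditioned LSQR reaches backward error $O(K^{3/2}(\varepsilon+\mathsf u\log(1/\mathsf u)))$ in $O(K\log(1/\mathsf u))$ iterations. If $\varepsilon\kappa K^{5/2}$ is below an absolute constant, right-preconditioned LSQR with refinement reaches backward error $6\varepsilon$ in $O(K\log(1/\varepsilon))$ iterations. Both results rest on a convergence theorem for LSQR with tolerance $\tau$ and products of relative accuracy $\delta$, valid when $\delta K^{3/2}\log(1/\tau)$ is small. In the worst-case error model, neither the exponent $3/2$ nor the logarithm in this condition can be reduced.

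**Key words.** LSQR, Golub–Kahan bidiagonalization, preconditioning, backward stability

**MSC codes.** 65F08, 65F10, 65G50

## 1. Introduction

A good preconditioner for an ill-conditioned matrix is itself ill-conditioned. Every product with the preconditioned matrix may therefore lose many digits, and rapid convergence in exact arithmetic does not guarantee an accurate computed solution.

Epperly, Greenbaum, and Nakatsukasa [7] studied this difficulty for LSQR. In their experiments, right-preconditioned LSQR stalls far above the error of a direct solver, and iterative refinement repairs it. They proved backward stability for a related scheme in which Lanczos on the normal equations replaces LSQR. They also observed, without an explanation, that left-preconditioned LSQR is backward stable with no refinement [7, sec. 3]. This paper proves stability theorems for both LSQR methods.

### 1.1. Our approach: Analyzing LSQR directly

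Let $A,P\in\mathbb R^{n\times n}$ be nonsingular, and consider $Ax=b$ with $b\ne0$. The preconditioned matrix is $B=P^{-1}A$ (left) or $B=AP^{-1}$ (right). Using Euclidean and spectral norms, set
$$\kappa=\operatorname{cond}(A),\qquad K=\operatorname{cond}(B).$$
We analyze the short-recurrence algorithm of Paige and Saunders [15], without reorthogonalization and with rounding errors in every operation.

### 1.2. What counts as accurate?

The backward error of $\hat x$ is the least value of $\|\Delta A\|/\|A\|$ for which $(A+\Delta A)\hat x=b$. By the Rigal–Gaches theorem [11, Thm. 7.1], it equals
$$\operatorname{berr}(\hat x)=\frac{\|b-A\hat x\|}{\|A\|\,\|\hat x\|}.$$
As in [7], a solver is *backward stable* if there is a factor $p$, polynomial in $n$ and $\log(1/\mathsf u)$, such that $\operatorname{berr}(\hat x)\le p\mathsf u$ whenever $p\kappa\mathsf u<1$.

### 1.3. Our main theorem

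The main theorem of [7, Thm. 6.3] assumes a right preconditioner with $K$ bounded by an absolute constant. It gives backward stability of refined Lanczos after $O(\log(1/\mathsf u))$ iterations, with $p$ unspecified. We prove the following.

**Informal Theorem 1.1 (Stability of preconditioned LSQR).** *Suppose products with $A,A^\top$, solves with $P,P^\top$, and vector norms have backward error at most $\varepsilon\ge\mathsf u$.*

*(a) If $\varepsilon\kappa K^{5/2}\log(1/\mathsf u)$ is below an absolute constant, then left-preconditioned LSQR, with no refinement or restart, stops after $O(K\log(1/\mathsf u))$ iterations with backward error $O(K^{3/2}(\varepsilon+\mathsf u\log(1/\mathsf u)))$.*

*(b) If $\varepsilon\kappa K^{5/2}$ is below an absolute constant, then right-preconditioned LSQR with iterative refinement reaches backward error $6\varepsilon$ after $O(K\log(1/\varepsilon))$ iterations in total.*

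Theorems 4.1 and 4.2 specify the stopping tolerances and use weaker hypotheses.

For bounded $K$ and $\varepsilon=\operatorname{poly}(n)\mathsf u$, part (a) gives backward stability without iterative refinement. Part (b) covers the setting of [7] with LSQR as the inner solver, so only $O(n)$ auxiliary storage is needed. It also allows $K$ to grow, has no logarithm in its hypothesis, and ends within a factor six of the error bound for one product with $A$.

The results have limits. The error in (a) grows with $K$, and the hidden constants are pessimistic. We stop LSQR by its residual estimate and do not analyze the stagnation heuristic of [7, sec. 5].

### 1.4. Related work

The closest work is [7], which builds on the least-squares analysis in [8]. The idea of refining preconditioned LSQR and both questions treated here come from those papers. Three other lines of work are relevant.

*Convergence in finite precision.* The theory of the Lanczos method goes back to Paige [14] and Greenbaum [9]; see also [6, 13]. Chen [4] recently constructed a nearby exact problem whose distance is the local error $\delta$ times a polynomial in the step count $k$. Keeping even a spectral shift of $k\delta$ below $1/K$ for $K\log(1/\tau)$ steps requires $\delta K^2\log(1/\tau)$ to be small. Our condition has $K^{3/2}$ in place of $K^2$. The LSQR analyses in [5, 12] depend on the orthogonality of the computed basis, which we do not assume.

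*Attainable accuracy.* Separating the true residual into a recursively computed part and a gap is a standard technique [2, 10, 17], and we use it. Bake, Carson, and Ma [1] show, under suitable assumptions, that preconditioned CG for positive definite systems eventually has small backward error. Their bound contains the square root of the preconditioner's condition number. Carson and Daužickaitė [3] compare left and right preconditioning for flexible GMRES.

*Local identities.* Strakoš and Tichý [18] showed that identities for the decrease of the CG error survive the loss of global orthogonality; see [16] for LSQR. Our proof is in that spirit. The quantity $W_i$ in Section 4.4 is modeled on a classical identity between the diagonal and off-diagonal Green's functions of a Jacobi operator [19]. Our contribution is to bound its drift under perturbations and to deduce a convergence rate.

### 1.5. Main ideas and outline

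The proof has three ingredients:

1. Only products with $B$, and not those with $B^\top$, enter the residual gap of LSQR.
2. With a left preconditioner, the errors in these products become small after multiplication by $P$.
3. A nearly conserved quantity forces the residual estimate to decrease far below the accuracy of the products.

Section 2 explains the first two points, and Section 3 specifies the algorithms. Section 4 contains the proofs. Appendix A gives the lower bounds.

## 2. Left versus right preconditioning

Suppose for this discussion that $\|B\|=1$ and $K$ is bounded. With a left preconditioner, the computed product $Bv$ is $\widetilde Bv$, where $\widetilde B=(P+\Delta P)^{-1}(A+\Delta A)$. The error $\widetilde B-B$ can have norm of order $\kappa\varepsilon$. However,
$$P(\widetilde B-B)=\Delta A-\Delta P\,\widetilde B\tag{2.1}$$
has norm $O(\varepsilon\|A\|)$. The original residual is $P$ times the preconditioned residual, so these errors are harmless. Errors in products with $B^\top$ lack this structure, but they only need to be small enough not to spoil convergence.

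With a right preconditioner, the two residuals coincide and no factor $P$ is available. Our bound for one solve then has a term of order $\kappa\varepsilon\|b\|$, which refinement removes.

The same reasoning accounts for the failure, reported in [7, sec. 3], of CG on the left-preconditioned normal and adjoint normal equations. Take $A=P=\operatorname{diag}(1,1/\kappa)$ and $b=e_2/\kappa$. The first method forms its right-hand side as $A^\top(\kappa e_2)$, and the second recovers its solution by the same product. Perturb $A^\top$ by $\varepsilon e_1e_2^\top$ in this one product and do everything else exactly. Both methods return $e_2+\kappa\varepsilon e_1$, whose backward error is $\kappa\varepsilon/\sqrt{1+\kappa^2\varepsilon^2}$.

## 3. LSQR implementation

The assignment $\alpha v\gets z$ means $\alpha\gets\|z\|$ and $v\gets z/\alpha$. The matrix $B$ is always applied one factor at a time.

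**Algorithm 3.1.** $\mathrm{LSQR}(B,r,\tau)$.

Set $\beta_1u_1\gets r$, $\bar\phi_1=\beta_1$, $x_0=v_0=w_0=0$, $c_0=-1$, $s_0=0$, and $\rho_0=1$. For $k=1,2,\dots$:

1. $\alpha_kv_k\gets B^\top u_k-\beta_kv_{k-1}$.
2. $\beta_{k+1}u_{k+1}\gets Bv_k-\alpha_ku_k$.
3. $\theta_k=s_{k-1}\alpha_k$, $\ \bar\rho_k=-c_{k-1}\alpha_k$, $\ \rho_k=(\bar\rho_k^2+\beta_{k+1}^2)^{1/2}$.
4. $c_k=\bar\rho_k/\rho_k$, $\ s_k=\beta_{k+1}/\rho_k$, $\ \phi_k=c_k\bar\phi_k$, $\ \bar\phi_{k+1}=s_k\bar\phi_k$.
5. $w_k=v_k-(\theta_k/\rho_{k-1})w_{k-1}$, $\ x_k=x_{k-1}+(\phi_k/\rho_k)w_k$.
6. If $\bar\phi_{k+1}\le\tau\beta_1$, return $x_k$.

If $r=0$, the output is zero. If $\beta_{k+1}=0$, the division in line 2 is skipped and the test in line 6 passes. *Breakdown* means $\alpha_k=0$.

The left-preconditioned method is the single call $\mathrm{LSQR}(P^{-1}A,P^{-1}b,\mathsf u)$. The right-preconditioned method with refinement is
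$$x^{(0)}=0,\qquad x^{(i+1)}=x^{(i)}+P^{-1}\,\mathrm{LSQR}\bigl(AP^{-1},\,b-Ax^{(i)},\,\tau\bigr).\tag{3.1}$$

## 4. Analysis

### 4.1. Notation and assumptions

We use the standard model of floating-point arithmetic [11, sec. 2.2], including square roots, with $\mathsf u\le1/2$ and no underflow or overflow. For some $\varepsilon\ge\mathsf u$, we assume the following.

- Each product with $A$ or $A^\top$ is exact for a matrix within $\varepsilon\|A\|$ of it.
- Each solve with $P$ or $P^\top$ is exact for a matrix within $\varepsilon\|P\|$ of it.
- Each vector norm has relative error at most $\varepsilon$.

The perturbations may change arbitrarily between calls. Hats mark computed quantities. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants only, and $\eta_0>0$ is a sufficiently small absolute constant.

Errors in products with $B$ are amplified by
$$\chi=\operatorname{cond}(P)+\frac{\|A\|\,\|P^{-1}\|}{\|B\|}.$$
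For either side of preconditioning, submultiplicativity gives
$$2\le\chi\le(K+1)\kappa,\qquad \kappa\le K\chi.\tag{4.1}$$

The error model and all statements below are invariant under rescaling $P$. In the proofs we therefore take $\|B\|=1$, so that $\|B^{-1}\|=K$ and $\|P\|\le K\|A\|$.

Each computed product with $B$ or $B^\top$ is an exact product with some $\widetilde B$ or $\widetilde B^\top$. The difference $\widetilde B-B$ is $(P+\Delta P)^{-1}(\Delta A-\Delta P\,B)$ on the left and $(\Delta A-B\,\Delta P)(P+\Delta P)^{-1}$ on the right. Hence, if $\varepsilon\chi\le1/2$,
$$\|\widetilde B-B\|\le2\varepsilon\chi.\tag{4.2}$$

### 4.2. Main results

**Theorem 4.1 (Left preconditioning without refinement).** *Let $B=P^{-1}A$, and assume the model of Section 4.1 and*
$$\varepsilon\chi K^{3/2}\log(1/\mathsf u)\le\eta_0.\tag{4.3}$$
*Then $\mathrm{LSQR}(B,P^{-1}b,\mathsf u)$ stops without breakdown after $O(K\log(1/\mathsf u))$ iterations, and its output satisfies*
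$$\operatorname{berr}(\hat x)\lesssim K^{3/2}\bigl(\varepsilon+\mathsf u\log(1/\mathsf u)\bigr).$$

**Theorem 4.2 (Right preconditioning with refinement).** *Let $B=AP^{-1}$, and assume the model of Section 4.1 and*
$$\varepsilon(\chi+K)K^{3/2}\le\tau\le\eta_0.$$
*Then every LSQR call in (3.1) stops without breakdown after $O(K\log(1/\tau))$ iterations, and*
$$\|b-A\hat x^{(i)}\|\le\tau^{i/2}\|b\|+4\varepsilon\|A\|\,\|x\|\qquad\text{for all }i\ge0.\tag{4.4}$$
*Moreover, $\operatorname{berr}(\hat x^{(i)})\le6\varepsilon$ for all $i\ge N=\lceil2\log(1/\varepsilon)/\log(1/\tau)\rceil$. The first $N$ calls use $O(K\log(1/\varepsilon))$ iterations in total.*

Informal Theorem 1.1 follows from (4.1), with $\tau=\eta_0$ in part (b). For bounded $K$, taking $\tau$ proportional to $\kappa\varepsilon$ gives $N=O(\log(1/\varepsilon)/\log(1/(\kappa\varepsilon)))$, which matches the refinement count of [7].

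### 4.3. Roadmap

We first study the bidiagonalization alone.

**Definition 4.3.** A *$\delta$-perturbed bidiagonalization of length $k$* consists of unit vectors $u_1,\dots,u_{k+1},v_1,\dots,v_k$ and nonnegative scalars $\alpha_j,\beta_j$, with $\beta_1>0$ and $v_0=0$, such that
$$\alpha_jv_j+\beta_jv_{j-1}=B^\top u_j+g_j,\qquad \beta_{j+1}u_{j+1}+\alpha_ju_j=Bv_j+f_j\tag{4.5}$$
and $\|f_j\|,\|g_j\|\le\delta$ for $1\le j\le k$.

Its *associated scalars* are those obtained by performing lines 3 and 4 of Algorithm 3.1 exactly. Let $L$ be the $(k+1)\times k$ lower bidiagonal matrix with diagonal $\alpha_j$ and subdiagonal $\beta_{j+1}$. Let $U$ and $V$ have columns $u_j$ and $v_j$.

**Lemma 4.4 (Perturbed bidiagonalization).** *Let $\|B\|=1$, $0<\tau\le1$, and $\Lambda=1+2\log(1/\tau)$. Assume $\delta K^{3/2}\Lambda\le10^{-3}$. Consider a $\delta$-perturbed bidiagonalization of length $k$ with $\alpha_1,\dots,\alpha_{k-1}>0$ and $s_1\cdots s_{k-1}\ge\tau$. Then $\alpha_k>0$ and $k\le7K\Lambda$. The minimizer $y$ of $\|\beta_1e_1-Ly\|$ satisfies*
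$$\|y\|_1\le60\sqrt K\,\beta_1\|B^{-1}u_1\|,\qquad \|U(\beta_1e_1-Ly)\|\le3\bar\phi_{k+1}.\tag{4.6}$$

Note that $\tau$ may be exponentially small in $1/\delta$. The next lemma adds the remaining rounding errors. It keeps the errors in the products with $B$ explicit, so that (2.1) can be applied to them.

**Lemma 4.5 (One floating-point solve).** *Let $\|B\|=1$, $r\ne0$, $0<\tau\le1/2$, and $\delta_0\ge\varepsilon$. Suppose each product with $B$ or $B^\top$ is exact for a matrix within $\delta_0$ of it, and let $\widetilde B_j$ be the matrix for line 2 of iteration $j$. If $\delta_0K^{3/2}\log(1/\tau)$ is below a sufficiently small absolute constant, Algorithm 3.1 stops without breakdown after $k\lesssim K\log(1/\tau)$ iterations. Its output satisfies*
$$r'-B\hat x_k=\sum_{j=1}^ky_j(\widetilde B_j-B)v_j+t+Bz\tag{4.7}$$
*for unit vectors $v_j$ and vectors $r',y,t,z$ with*
$$\begin{aligned}\|r'-r\|&\lesssim\varepsilon\|r\|,&\|y\|_1&\lesssim\sqrt K\,\|B^{-1}r'\|,\\ \|t\|&\lesssim\tau\|r'\|+\varepsilon\|y\|_1,\qquad&\|z\|&\lesssim k\mathsf u\|y\|_1.\end{aligned}\tag{4.8}$$

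We prove the lemmas in Sections 4.4 and 4.5, and the theorems in Sections 4.6 and 4.7.

### 4.4. Proof of Lemma 4.4

Define
$$H=\begin{bmatrix}0&B\\B^\top&0\end{bmatrix},\quad q_{2j-1}=\begin{bmatrix}u_j\\0\end{bmatrix},\quad q_{2j}=\begin{bmatrix}0\\v_j\end{bmatrix},\quad\gamma_{2j-1}=\alpha_j,\quad\gamma_{2j}=\beta_{j+1}$$
for $j\ge1$, with $q_0=0$ and $\gamma_0=0$. Then (4.5) becomes
$$\gamma_iq_{i+1}+\gamma_{i-1}q_{i-1}=Hq_i+p_i,\qquad\|p_i\|\le\delta,\qquad1\le i\le2k.\tag{4.9}$$

Put $\tilde q_i=\gamma_iq_{i+1}-\gamma_{i-1}q_{i-1}$. The inner product of (4.9) with $\tilde q_i$ shows that $\gamma_i^2-\gamma_iq_{i+1}^\top Hq_i$ changes by $p_i^\top\tilde q_i$ between indices $i-1$ and $i$. This expression vanishes at $i=0$. Thus $\Gamma_i=\max_{j\le i}\gamma_j$ obeys $\Gamma_i^2\le\Gamma_i+2i\delta\Gamma_i$, and so
$$\Gamma_i\le1+2i\delta.\tag{4.10}$$
This bound uses only the first $i$ relations in (4.9).

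**Step 1: Two identities.** The eigenvalues of $H$ have modulus in $[1/K,1]$. Set
$$\mu=\frac1{4K^2},\qquad S=(H^2-\mu I)^{-1},\qquad a_i=q_i^\top Sq_i.$$
The matrices $S$ and $H$ commute, and $H^{-2}\preceq S\preceq\frac43H^{-2}$. Since $\sqrt{4/3}<1.2$,
$$\sqrt{a_i}\le1.2K,\quad\|H^{-1}q_i\|\le\sqrt{a_i},\quad\|HSq_i\|\le1.2\sqrt{a_i},\quad\|Sq_i\|\le1.2K\sqrt{a_i}.\tag{4.11}$$
For $0\le i\le2k$, define
$$m_i=(-1)^{i+1}\bigl(2\gamma_iq_{i+1}^\top HSq_i-1\bigr),\qquad d_i=\frac{\gamma_i\sqrt{a_ia_{i+1}}}K,\qquad W_i=m_i^2-d_i^2.$$
In particular, $m_0=W_0=1$ and $d_0=0$.

Take the inner product of (4.9) with $HSq_i$, using $H^2S=I+\mu S$, and then with $S\tilde q_i$. The results are
$$(-1)^{i+1}(m_i-m_{i-1})=\frac{a_i}{2K^2}+2\xi_i,\tag{4.12}$$
$$\gamma_i^2a_{i+1}-\gamma_{i-1}^2a_{i-1}=(-1)^{i+1}\,\frac{m_i+m_{i-1}}2+\xi_i'.\tag{4.13}$$
Here $\xi_i=p_i^\top HSq_i$ and $\xi_i'=p_i^\top S\tilde q_i$, so
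$$|\xi_i|\le1.2\,\delta\sqrt{a_i},\qquad|\xi_i'|\le1.2\,\delta K\bigl(\gamma_i\sqrt{a_{i+1}}+\gamma_{i-1}\sqrt{a_{i-1}}\bigr).\tag{4.14}$$

Multiply (4.12) by $(-1)^{i+1}(m_i+m_{i-1})$ and (4.13) by $a_i/K^2$, and subtract. The main terms cancel, leaving
$$W_i-W_{i-1}=2(-1)^{i+1}(m_i+m_{i-1})\xi_i-a_i\xi_i'/K^2.$$
Consequently,
$$|W_i-W_{i-1}|\le1.2\,\delta\sqrt{a_i}\,\bigl(2|m_i|+2|m_{i-1}|+d_i+d_{i-1}\bigr).\tag{4.15}$$

We will show by induction that, for $1\le\ell\le k$,
$$\ell\le8K\Lambda\qquad\text{and}\qquad\delta\sum_{i\le2\ell}\sqrt{a_i}\le\frac1{40}.\tag{4.16}$$
The case $\ell=1$ follows from (4.11). Assume (4.16) for a given $\ell$. In Steps 2–4, the indices satisfy $i\le2\ell$ and $j\le\ell$. By (4.10), $\alpha_j\le1+32K\Lambda\delta\le1.032$.

**Step 2: Bounds for $m_i$ and $d_i$.** Define $m_i^0$ like $m_i$, but with $H^{-1}$ in place of $HS$. The inner product of (4.9) with $H^{-1}q_i$ gives $|m_i^0-m_{i-1}^0|\le2\delta\sqrt{a_i}$. Hence $|m_i^0-1|\le0.05$.

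Since $HS-H^{-1}=\mu S^{1/2}H^{-1}S^{1/2}$, we also have
$$|m_i-m_i^0|\le2\mu K\gamma_i\sqrt{a_ia_{i+1}}=d_i/2.$$
With $D=\max_{i\le2\ell}d_i$, it follows that $|m_i-1|\le0.05+D/2$. Summing (4.15) now gives
$$|W_i-1|\le0.03\,(4.2+4D).$$
At an index where $d_i=D$, we obtain
$$D^2=m_i^2-W_i\le(1.05+D/2)^2-1+0.03\,(4.2+4D).$$
This implies $0.75D^2\le1.17D+0.23$, so $D<1.75$. Therefore $0<m_i<2$ and $m_i^2\ge W_i\ge0.664$. In summary,
$$0.8\le m_i\le2,\qquad d_i\le2.\tag{4.17}$$

Multiplying (4.12) by $(-1)^{i+1}$ and summing yields
$$\Bigl|\sum_{j\le\ell}(a_{2j-1}-a_{2j})\Bigr|\le2K^2\bigl(|m_{2\ell}-1|+0.06\bigr)\le3K^2.\tag{4.18}$$

**Step 3: Comparison with the LSQR scalars.** Put
$$X_j=\alpha_j^2a_{2j},\quad X_j'=\gamma_{2j-2}^2a_{2j-2},\quad Z_j=\alpha_j^2a_{2j-1},\quad Z_j'=\beta_{j+1}^2a_{2j+1}.$$
The bound $d_{2j-1}\le2$ reads
$$X_ja_{2j-1}=Z_ja_{2j}\le4K^2.\tag{4.19}$$

By (4.13) and (4.17), the difference $X_j-X_j'$ lies within $|\xi_{2j-1}'|$ of the interval $[0.8,2]$. Likewise, $Z_j-Z_j'$ lies within $|\xi_{2j}'|$ of that interval. Let $\nu=\delta^2K^2$ and $\lambda=(1+3\nu)/(1-3\nu)$. Apply the inequality $1.2\,\delta K\sqrt X\le0.15+3\nu X$, valid for $X\ge0$, to both terms in the bound (4.14) for $\xi_i'$. After rearranging,
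$$\frac{0.5+X_j'}\lambda\le X_j\le\lambda(2.3+X_j'),\qquad\frac{0.5+Z_j'}\lambda\le Z_j.\tag{4.20}$$
In particular, $\alpha_j>0$. Also $\ell\nu\le8\cdot10^{-6}$, so $\lambda^\ell\le1.25$.

Define $G_1=1$ and $G_{j+1}=1+(\beta_{j+1}/\alpha_j)^2G_j$. Induction on lines 3 and 4 of the algorithm gives
$$\bar\rho_j^2=\alpha_j^2/G_j,\qquad s_j^2=1-1/G_{j+1}.\tag{4.21}$$
Because $X_1'=0$ and $X_{j+1}'=(\beta_{j+1}/\alpha_j)^2X_j$, induction on (4.20) gives $0.5\lambda^{-j}G_j\le X_j\le2.3\lambda^jG_j$. Thus
$$G_j/3\le X_j\le3G_j.\tag{4.22}$$

**Step 4: The iteration count.** By (4.21),
$$\tau^2\le\prod_{j<\ell}s_j^2\le\exp\Bigl(-\sum_{j=2}^\ell1/G_j\Bigr).$$
So $\sum_{j\le\ell}1/G_j\le\Lambda$, and $\sum_{j\le\ell}1/X_j\le3\Lambda$ by (4.22). From (4.19) and then (4.18),
$$\sum_{j\le\ell}a_{2j-1}\le12K^2\Lambda,\qquad\sum_{j\le\ell}a_{2j}\le15K^2\Lambda.$$
The Cauchy–Schwarz inequality gives
$$\ell^2\le\Bigl(\sum_{j\le\ell}1/X_j\Bigr)\Bigl(\sum_{j\le\ell}X_j\Bigr)\le3\Lambda\cdot1.032^2\cdot15K^2\Lambda<49K^2\Lambda^2.$$
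A second application gives
$$\delta\sum_{i\le2\ell}\sqrt{a_i}\le\delta\sqrt{14K\Lambda\cdot27K^2\Lambda}\le0.02.$$
If $\ell<k$, the next two terms add at most $2.4\,\delta K\le0.0024$, and $\ell+1\le8K\Lambda$. This closes the induction. All estimates above therefore hold for every $\ell\le k$. In particular, $\alpha_k>0$ and $k\le7K\Lambda$.

**Step 5: The coefficient vector.** We use the classical relation between minimal residual and Galerkin iterates. Set
$$\pi_j=\prod_{i=1}^{j-1}\frac{\beta_{i+1}}{\alpha_i},\qquad\zeta_j=(-1)^{j-1}\frac{\pi_j}{\alpha_j}.$$
For $0\le\ell\le k$, let $\zeta^{(\ell)}=(\zeta_1,\dots,\zeta_\ell,0,\dots,0)^\top\in\mathbb R^k$. Then
$$e_1-L\zeta^{(\ell)}=(-1)^\ell\pi_{\ell+1}e_{\ell+1}.\tag{4.23}$$
The numbers $\zeta_1,\dots,\zeta_k$ are nonzero because $s_1\cdots s_{k-1}>0$. So every vector in $\mathbb R^k$ is an affine combination $\sum\omega_\ell\zeta^{(\ell)}$, with squared residual $\sum\omega_\ell^2\pi_{\ell+1}^2$. The minimizing weights are proportional to $\pi_{\ell+1}^{-2}$, or concentrated at $\ell=k$ if $\pi_{k+1}=0$. Hence $y/\beta_1$ is a convex combination of the $\zeta^{(\ell)}$, and $|y_j|\le\beta_1|\zeta_j|$.

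We next show that $\zeta_j$ decays on the scale $K$. Let $T_\ell=\sum_{j\le\ell}1/Z_j$. By (4.19) and (4.18), $\sum_{j\le\ell}Z_j\le1.032^2K^2(4T_\ell+3)$. Cauchy–Schwarz gives $\ell^2\le9K^2(T_\ell+1)^2$, so
$$T_\ell\ge\frac{\ell}{3K}-1.$$

Put $E_j=\pi_j^2a_{2j-1}$, so that $E_j=\zeta_j^2Z_j$ and $E_{j+1}=\zeta_j^2Z_j'$. The last inequality in (4.20) gives
$$E_{j+1}+\tfrac12\zeta_j^2\le\lambda E_j,\qquad\text{and hence}\qquad E_{j+1}\le\lambda E_j\,e^{-1/(3Z_j)}.$$
Telescope the first inequality for $j>\ell$ and iterate the second for $j\le\ell$. Since $E_1\le\frac43\|B^{-1}u_1\|^2$,
$$\sum_{j=\ell+1}^k\zeta_j^2\le2\lambda^{k-\ell}E_{\ell+1}\le2\lambda^ke^{-T_\ell/3}E_1\le5e^{-\ell/(9K)}\|B^{-1}u_1\|^2.$$
Apply Cauchy–Schwarz on consecutive blocks of $\lceil K\rceil$ indices:
$$\sum_{j\le k}|\zeta_j|\le\sqrt{10K}\,\|B^{-1}u_1\|\sum_{i\ge0}e^{-i/18}\le60\sqrt K\,\|B^{-1}u_1\|.$$
This proves the first bound in (4.6).

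**Step 6: The residual.** Define $\bar u_1=u_1$ and $\bar u_{j+1}=s_j\bar u_j-c_ju_{j+1}$. Lines 3 and 4 form the QR factorization of $L$ using the reflections $\left[\begin{smallmatrix}c_j&s_j\\s_j&-c_j\end{smallmatrix}\right]$. These reflections map $\beta_1e_1-Ly$ to $\bar\phi_{k+1}e_{k+1}$. Undoing them gives $U(\beta_1e_1-Ly)=\bar\phi_{k+1}\bar u_{k+1}$.

Since $s_j\bar\rho_j=c_j\beta_{j+1}$, induction on (4.5) shows that, for $j\le k$,
$$B^\top\bar u_j=\bar\rho_jv_j-\bar g_j,\qquad\text{where }\ \bar g_1=g_1,\quad\bar g_{j+1}=s_j\bar g_j-c_jg_{j+1}.$$
By Cauchy–Schwarz, $\|\bar g_{j+1}\|^2\le\|\bar g_j\|^2+\delta^2$. Using (4.11), (4.21), and (4.22),
$$\|\bar u_k\|\le|\bar\rho_k|\sqrt{a_{2k}}+K\delta\sqrt k=\sqrt{X_k/G_k}+K\delta\sqrt k\le2.$$
Hence $\|\bar u_{k+1}\|\le3$, which proves the second bound in (4.6). ∎

### 4.5. Proof of Lemma 4.5

Let $\Lambda=1+2\log(2/\tau)$ and $\delta=C\delta_0$, where the absolute constant $C$ is fixed below. By hypothesis, we may assume $\delta K^{3/2}\Lambda\le10^{-3}$.

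We show by induction that, if iteration $k$ is started, then $k\le7K\Lambda$ and the iteration does not break down. The inductive hypothesis gives $k\le8K\Lambda$. So $k\delta\le0.008$, and $k\mathsf u$ is as small as we need. If $\hat\alpha_k=0$, continue the iteration for the purpose of analysis with an arbitrary unit vector $\hat v_k$. If $\hat\beta_{k+1}=0$, let $\hat u_{k+1}$ be an arbitrary unit vector.

**The scalars.** Set $\beta_j=\hat\beta_j$ and $\bar\rho_j=\hat{\bar\rho}_j$, and define $\rho_j,c_j,s_j$ exactly from these numbers. Their computed versions have relative error $O(\mathsf u)$. Line 3 then gives $\bar\rho_j=-c_{j-1}\alpha_j$ for some $\alpha_j=(1+O(\mathsf u))\hat\alpha_j$.

Thus $\bar\rho_j,\rho_j,c_j,s_j$ are exactly the scalars associated with $\alpha_j,\beta_j$. The computed $\theta_j$ has relative error $O(\mathsf u)$, and the computed $\phi_j$ and $\bar\phi_{j+1}$ have relative error $O(j\mathsf u)$. Since the algorithm did not stop earlier, $s_1\cdots s_{k-1}\ge\tau/2$.

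**The vectors.** The vectors $\hat u_j,\hat v_j$ have norm $1+O(\varepsilon)$. Let $u_j,v_j$ be their exact normalizations. Accounting for the scaling, subtraction, and division in lines 1 and 2, we obtain (4.5) with
$$\|g_j\|\le\delta_0+O(\varepsilon)(1+\gamma_{2j-2}),\qquad\|f_j-(\widetilde B_j-B)v_j\|\le O(\varepsilon)(1+\gamma_{2j-1}).$$
Choose $C$ so that the error in the $i$th relation of (4.9) is at most $\delta$ whenever $\gamma_{i-1}\le2$. If the first $i$ errors are at most $\delta$, then (4.10) gives $\gamma_i\le2$. By induction on $i$, we have a $\delta$-perturbed bidiagonalization of length $k$, and
$$\|f_j-(\widetilde B_j-B)v_j\|\lesssim\varepsilon.\tag{4.24}$$

Lemma 4.4, with tolerance $\tau/2$, gives $\alpha_k>0$ and $k\le7K\Lambda$. This completes the induction on $k$, so the algorithm stops. From now on $k$ is the final iteration, and $\bar\phi_{k+1}\le2\tau\beta_1$.

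**The solution update.** Back substitution in the QR factorization of $L$ gives
$$y_j=\sum_{i=j}^ky_{ji},\qquad y_{ji}=\frac{\phi_i}{\rho_i}\prod_{l=j+1}^i\Bigl(-\frac{\theta_l}{\rho_{l-1}}\Bigr).$$
The number $\phi_i$ has sign $(-1)^{i-1}$, and $\theta_l,\rho_l\ge0$. So every $y_{ji}$ has sign $(-1)^{j-1}$, and $\sum_i|y_{ji}|=|y_j|$.

Expand line 5 componentwise. Each entry of $\hat x_k$ is the sum of the corresponding entries of the vectors $y_{ji}\hat v_j$, each multiplied by a factor $1+O(k\mathsf u)$. Therefore
$$z=\sum_jy_j\hat v_j-\hat x_k\qquad\text{satisfies}\qquad\|z\|\lesssim k\mathsf u\|y\|_1.$$

Finally, set $r'=\beta_1u_1$, so that $\|r'-r\|\lesssim\varepsilon\|r\|$. The second relation in (4.5) gives
$$r'-B\hat x_k=U(\beta_1e_1-Ly)+\sum_jy_jf_j+\sum_jy_jB(v_j-\hat v_j)+Bz.$$
Equations (4.7) and (4.8) follow from (4.6), (4.24), and $\|v_j-\hat v_j\|\lesssim\varepsilon$. ∎

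### 4.6. Proof of Theorem 4.1

The computed right-hand side $r$ satisfies $(P+\Delta P)r=b$. By (4.2) and (4.3), Lemma 4.5 applies with $\delta_0=2\varepsilon\chi$ and $\tau=\mathsf u$. It gives the iteration count.

Put $x'=B^{-1}r'$, so that $\|r'\|\le\|x'\|$ and $\|y\|_1\lesssim\sqrt K\|x'\|$. Multiplying (4.7) by $B^{-1}$ gives
$$\|x'-\hat x\|\lesssim\bigl(\varepsilon\chi K^{3/2}+\mathsf uK^{3/2}\log(1/\mathsf u)\bigr)\|x'\|\lesssim\eta_0\|x'\|.$$
Hence $\|x'\|\le2\|\hat x\|$ when $\eta_0$ is small enough.

Multiplying (4.7) by $P$ instead gives
$$b-A\hat x=(b-Pr')+\sum_jy_jP(\widetilde B_j-B)v_j+Pt+Az.$$
The first term equals $\Delta P\,r+P(r-r')$, so its norm is $O(\varepsilon K\|A\|\|x'\|)$. By (2.1),
$$\|P(\widetilde B_j-B)\|\le\varepsilon(\|A\|+2\|P\|)\le3\varepsilon K\|A\|.$$
Combining these estimates with (4.8),
$$\|b-A\hat x\|\lesssim\bigl(\varepsilon K^{3/2}+k\mathsf u\sqrt K\bigr)\|A\|\,\|x'\|.$$
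The theorem follows from $k\lesssim K\log(1/\mathsf u)$ and $\|x'\|\le2\|\hat x\|$. ∎

### 4.7. Proof of Theorem 4.2

Let $r_i=b-A\hat x^{(i)}$ be the exact residual and $\hat r$ its computed value. Then
$$\|\hat r-r_i\|\le\mathsf u\|r_i\|+(1+\mathsf u)\varepsilon\|A\|\,\|\hat x^{(i)}\|.\tag{4.25}$$

Suppose $\hat r\ne0$. Lemma 4.5 applies with $\delta_0=2\varepsilon\chi$, because $\delta_0K^{3/2}\log(1/\tau)\le2\tau\log(1/\tau)$ is small. It gives the inner iteration count and $\|y\|_1\lesssim K^{3/2}\|\hat r\|$. The LSQR output $\hat w$ therefore satisfies
$$\|\hat r-B\hat w\|\lesssim\bigl(\tau+\varepsilon\chi K^{3/2}+\mathsf uK^{5/2}\log(1/\tau)\bigr)\|\hat r\|\lesssim\tau\log(1/\tau)\|\hat r\|.$$
In particular, $\|\hat w\|\le2K\|\hat r\|$.

The computed correction is $\hat h=(P+\Delta P)^{-1}\hat w$. By (4.2), $\|A\hat h-B\hat w\|\le4\varepsilon\chi K\|\hat r\|\le4\tau\|\hat r\|$. Thus
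$$\|\hat r-A\hat h\|\le\vartheta\|\hat r\|\qquad\text{with }\vartheta\lesssim\tau\log(1/\tau).\tag{4.26}$$
This also holds when $\hat r=0$.

Every vector $w$ satisfies $\|A\|\|w\|\le\|A\|\|x\|+\kappa\|b-Aw\|$, and $\varepsilon\kappa\le\tau$ by (4.1). So (4.25) and (4.26) show that $r_+=b-A(\hat x^{(i)}+\hat h)$ obeys
$$\|r_+\|\le(\vartheta+O(\tau))\|r_i\|+(1+\vartheta)(1+\mathsf u)\varepsilon\|A\|\,\|x\|.$$
Rounding the sum $\hat x^{(i)}+\hat h$ changes the residual by at most $\mathsf u(\|A\|\|x\|+\kappa\|r_+\|)$. For small enough $\eta_0$, we conclude that
$$\|r_{i+1}\|\le\sqrt\tau\,\|r_i\|+3\varepsilon\|A\|\,\|x\|.$$
Since $r_0=b$ and $\sqrt\tau\le1/4$, this proves (4.4).

For $i\ge N$, we have $\|r_i\|\le5\varepsilon\|A\|\|x\|$. It follows that $\|\hat x^{(i)}-x\|\le5\varepsilon\kappa\|x\|\le\|x\|/6$, and hence $\operatorname{berr}(\hat x^{(i)})\le6\varepsilon$. Finally, $\tau\ge\varepsilon$ gives $N\log(1/\tau)\le3\log(1/\varepsilon)$, which bounds the total iteration count. ∎

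## Appendix A. Sharpness of the hypothesis

The examples below are admissible computations in the model of Section 4.1. They limit what can be proved from that model and make no claim about typical IEEE rounding errors. They treat the exponent and the logarithm separately.

**Proposition A.1.** *Theorem 4.1 becomes false if, in (4.3), either*

*(a) $K^{3/2}$ is replaced by $K^p$ with $p<3/2$, or*

*(b) $\log(1/\mathsf u)$ is replaced by a function $\psi(\mathsf u)\ge1$ that is $o(\log(1/\mathsf u))$ as $\mathsf u\to0$.*

*Proof.* In both examples $\varepsilon=\mathsf u$, and all operations not mentioned are exact.

(a) Let $M$ be large and $n>M^3$. Let $J$ be the $n\times n$ lower bidiagonal matrix whose nonzero entries all equal $1/2$. Its singular values are
$$\sin\frac{(2i-1)\pi}{2(2n+1)}\ge\frac{2i-1}{2n+1},\qquad1\le i\le n.$$
Its singular vectors are discrete sine vectors, with entries of modulus at most $2/\sqrt{2n+1}$.

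Form $A$ by raising each singular value below $1/M$ to $1/M$. At most $(2n+1)/M$ values change, so every row and column of $A-J$ has norm at most $2M^{-3/2}$. Also $1/2\le\|A\|\le1$.

Take $P=I$, $b=e_1$, and $\varepsilon=4M^{-3/2}$. Then $K\le M$ and $\chi=2$, so the weakened hypothesis holds for large $M$. Admissible rank-one perturbations make the products $Ae_j$ and $A^\top e_j$ return $Je_j$ and $J^\top e_j$.

LSQR then produces $u_j=v_j=e_j$ and $\alpha_j=\beta_{j+1}=1/2$ for $j<n$. By (4.21), $\bar\phi_{k+1}=(k+1)^{-1/2}$. Stopping requires at least $M^3/16-1$ iterations, which is not $O(M\log M)$.

(b) Choose a positive integer $m=o(\log(1/\mathsf u))$ with $m/\psi(\mathsf u)\to\infty$. Set
$$\kappa=\frac{\sqrt2}{m\varepsilon},\qquad A=P=\operatorname{diag}(1,1/\kappa),\qquad q=\frac{(1,1)^\top}{\sqrt2},\qquad b=Aq.$$
Here $K=1$ and $\varepsilon\chi=2\sqrt2/m$, so the weakened hypothesis holds for small $\mathsf u$.

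Since $\|P^{-\top}q\|\ge\kappa/\sqrt2$, a perturbation of $A^\top$ of norm at most $\varepsilon$ makes the product of $B^\top$ with $\pm q$ return $\pm(1+1/m)q$. By induction, LSQR produces
$$u_j=v_j=(-1)^{j-1}q,\qquad\alpha_j=1+\frac jm,\qquad\beta_{j+1}=\frac jm,\qquad\pi_{j+1}=\binom{m+j}m^{-1}.$$
The products with $B=I$ are exact. By (4.23) and the convexity argument following it, $q-x_k$ is a convex combination of $\pi_1q,\dots,\pi_{k+1}q$. Therefore
$$\operatorname{berr}(x_k)\ge\frac1{\sqrt2}\binom{m+k}m^{-1}\ge\frac1{\sqrt2}\bigl(e(1+k/m)\bigr)^{-m}.$$
For $k=O(\log(1/\mathsf u))$, the right-hand side is $\mathsf u^{o(1)}$. This contradicts the error bound of Theorem 4.1. ∎
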